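\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\Sph}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoreme}{Théorème}

\title{Global exact controllability of a quantum particle in a cube\\ by a moving point charge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a quantum particle in a three-dimensional cube, with an arbitrary smooth potential, interacting with a point charge of fixed nonzero strength. The only control is the position of the charge. We prove that any two normalized states of $H^\sigma\cap H^1_0$, $\sigma>2$, can be joined exactly, in finite time, by moving the charge along a continuous loop inside an arbitrarily small ball. Paths of finite length do not suffice when $\sigma<12/5$. The result follows from a criterion for potentials that depend nonlinearly on finitely many controls. On the standard torus of any dimension, this criterion also gives global exact controllability between sufficiently regular states with one scalar field. There the potential, the dipole moment and the polarizability are arbitrary smooth functions, and an explicit higher-order term of class $C^k$ is added to the model.

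\begin{center}\textbf{Résumé}\end{center}

\noindent
Une particule quantique est placée dans un cube, avec un potentiel régulier quelconque et une charge ponctuelle non nulle dont on contrôle la position. Nous montrons que deux états normalisés de $H^\sigma\cap H^1_0$, $\sigma>2$, peuvent toujours être reliés exactement, en temps fini, en déplaçant la charge le long d'un lacet continu arbitrairement petit.
\end{abstract}

\section*{Version française abrégée}

En dimension un, Morancey et Nersesyan \cite{MN} ont montré qu'un terme quadratique par rapport au contrôle peut rendre l'équation de Schrödinger exactement contrôlable. Nous montrons qu'une dépendance non polynomiale permet d'atteindre les dimensions supérieures. L'exemple principal est le système \eqref{coul} ci-dessous, où le contrôle $u(t)\in\R^3$ est le déplacement d'une charge $Z\ne0$ dans le cube $(0,\pi)^3$.

\begin{theoreme}
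Soient $V$ un potentiel réel de classe $C^\infty$ sur le cube fermé, $r>0$ et $\sigma>2$. Deux états normalisés quelconques de $H^\sigma\cap H^1_0$ sont reliés en temps fini par une solution de \eqref{coul} associée à un contrôle continu, nul aux extrémités et borné par $r$.
\end{theoreme}

On contrôle d'abord une équation où la charge est étalée. On approche ensuite ses trajectoires par celles d'une charge ponctuelle, et l'on corrige les erreurs sur une suite d'intervalles de longueur totale finie.

\section{Introduction}

Let $\Omega=(0,\pi)^3$. A particle in $\Omega$, in the potential $V$ and in the field of a charge $Z$ located at $x_0+u(t)$, is described by
\begin{equation}\label{coul}
i\partial_t\psi=\big(-\Delta+V(x)\big)\psi-\frac{Z}{|x-x_0-u(t)|}\,\psi,\qquad \psi|_{\partial\Omega}=0 .
\end{equation}
The displacement $u(t)\in\R^3$ is the control. This is an instance of
\begin{equation}\label{gen}
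i\partial_t\psi=\big(-\Delta+V(x)\big)\psi-\mu(x,u(t))\,\psi,\qquad u(t)\in\R^m,
\end{equation}
which we also consider on the torus $\T^d=(\R/2\pi\mathbb Z)^d$. By a \emph{solution} we mean a function in $C([0,T],H^2\cap L^\infty)\cap C^1([0,T],L^2)$ satisfying the boundary condition and, at every time, the equation in $L^2$. The potentials are real, so the $L^2$ norm is conserved and a solution is determined by its initial value. We write $\Sph$ for the unit sphere of $L^2$.

\begin{theorem}\label{main}
Let $V\in C^\infty(\overline\Omega,\R)$, $Z\in\R\setminus\{0\}$, $x_0\in\Omega$, $r>0$ and $\sigma>2$. For any $\psi_0,\psi_f\in\Sph\cap H^\sigma\cap H^1_0(\Omega)$, there are $T>0$ and $u\in C([0,T],\R^3)$, with $u(0)=u(T)=0$ and $|u|\le r$, such that \eqref{coul} has a solution satisfying $\psi(0)=\psi_0$ and $\psi(T)=\psi_f$.
\end{theorem}

No genericity or spectral assumption is made. The eigenfunctions of the Hamiltonian with the charge at rest lie in $H^\sigma\cap H^1_0$ for all $\sigma<5/2$, so the theorem gives exact transitions between any two of them.

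The control time is not estimated, and the paths oscillate strongly. Some roughness is unavoidable: for $\sigma<12/5$ the theorem is false with paths of finite length (Proposition~\ref{neg}). Existence of the solution is part of the conclusion. We do not claim it for every continuous path.

The second result concerns one scalar field. It is a counterpart, in every dimension, of the theorem of Morancey and Nersesyan \cite{MN} on the polarizability model.

\begin{theorem}\label{scalar}
Let $d,k\ge1$ be integers. There is an explicit $R\in C^k(\T^d\times\R,\R)$, vanishing for $u\le0$, with the following property. Let $V,\mu_1,\dots,\mu_J\in C^\infty(\T^d,\R)$ and $\varepsilon\in\R\setminus\{0\}$ be arbitrary, and set
$$\mu(x,u)=u\mu_1(x)+u^2\mu_2(x)+\dots+u^J\mu_J(x)+\varepsilon R(x,u).$$
For any $r>0$, $\sigma>d(3k+4)$ and $\psi_0,\psi_f\in\Sph\cap H^\sigma(\T^d)$, there are $T>0$ and $u\in C([0,T],[-r,r])$, with $u(0)=u(T)=0$, such that \eqref{gen} has a solution satisfying $\psi(0)=\psi_0$ and $\psi(T)=\psi_f$.
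\end{theorem}

Unlike the Coulomb potential, the term $R=o(|u|^k)$ is designed for the purpose. It cannot be omitted, since for $\varepsilon=0$ smooth states remain smooth.

\medskip
\textit{Review of previous results.}
Ball, Marsden and Slemrod \cite{BMS} showed that a bilinear system is not exactly controllable in an infinite-dimensional space on which its control operators are bounded. On an interval this obstruction can be avoided. Exact controllability was obtained there by Beauchard and Coron \cite{BC} for a moving well, locally for a class of dipole moments by Beauchard and Laurent \cite{BL}, and globally in \cite{N10,MN2}. In \cite{MN}, a generic polarizability gives global exact controllability in $H^6_{(V)}$ whatever the potential and the dipole moment. Recent work reaches small time and nonlinear equations, again in dimension one \cite{N26b,BDR}.

In higher dimension, approximate controllability is well developed \cite{CMSB,N10,BP,N26a}, also in the presence of a polarizability \cite{Mo,BCC}. Exact controllability is known in infinite time, by Nersesyan and Nersisyan \cite{NN}. In finite time, the closest results are those of Puel \cite{Pu} and of Beauchard and Laurent \cite{BL2}. They are local, and their controls are functions of both time and space. To our knowledge, Theorems~\ref{main} and~\ref{scalar} are the first to give global exact controllability in a Sobolev space of positive order, in finite time and with finitely many scalar controls in the potential, in dimension at least three.

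\medskip
\textit{Method.}
A rapidly oscillating control acts like a probability density $\rho(t,u)$ and creates the potential $-\int\mu(x,u)\rho(t,u)\md u$. This is the classical relaxation of controls \cite{Wa}. Relatedly, Turinici \cite{Tu} observed in finite dimension that independent functions of one field are as good as independent controls. For the Coulomb kernel, the variations of the averaged potential include every function supported near $x_0$ and small in $C^2$. Three difficulties remain.

First, the density must be nonnegative, which we ensure by a $C^2$ bound on the controlling potential. The walls limit the regularity of the states to $H^s$ with $s<5/2$, far too little for a Sobolev embedding. We obtain the bound from a Strichartz estimate.

Second, a point charge does not act boundedly on $H^s$. We make the path oscillate at all scales, so that the solution nevertheless stays $H^s$-close to the averaged one. This is akin to regularization by irregular paths \cite{CG,HP}.

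Third, relaxation is only approximate. We correct the error infinitely many times, in shrinking time intervals and shrinking balls. This requires local controllability along a non-stationary trajectory, which we prove for a residual set of trajectories.

\medskip
\textit{Structure of the article.}
Sections~\ref{s-app} and~\ref{s-loc} treat an auxiliary equation controlled by a small localized potential, first approximately and globally, then exactly and locally. Section~\ref{s-rel} approximates its trajectories by solutions of \eqref{gen}. Section~\ref{s-glob} proves a general criterion, deduces the two theorems, and rules out paths of finite length.

\section{Approximate controllability with localized potentials}\label{s-app}

From now on, $\Omega$ is either the cube with Dirichlet conditions ($d=3$, $s_*=5/2$) or $\T^d$ ($s_*=\infty$). We fix an integer $\kappa$ and real numbers $s,\sigma$ such that
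\begin{equation}\label{param}
\max(2,d/2)\le\kappa<s<\sigma<s_* .
\end{equation}
Let $X^s=D((1-\Delta)^{s/2})$, with norm $\|\cdot\|_s$ and dual $X^{-s}$. On the torus $X^s=H^s$. On the cube $X^s=H^s\cap H^1_0$, and odd reflection identifies it with a closed subspace of $H^s(\T^3)$. In both cases $X^s\subset C(\overline\Omega)$ and $\|wf\|_s\le C\|w\|_{H^s}\|f\|_s$.

For $f\in X^s$ and $W\in L^1((0,T),H^s(\Omega,\R))$, let $\psi(\cdot,f,W)\in C([0,T],X^s)$ be the mild solution of
$$i\partial_t\psi=(-\Delta+W(t,x))\psi,\qquad\psi(0)=f.$$
By the Dyson series, it depends smoothly on $(f,W)$. The dependence is Lipschitz on bounded sets, with constants independent of $T$. The propagator is an isomorphism of $X^s$ and preserves the $L^2$ norm.

For $Q\in C^\infty(\overline\Omega,\R)$, let $A=-\Delta+Q$. Then $D(|A|^{s/2})=X^s$, so $e^{-itA}$ is bounded on $X^s$ uniformly in $t$. All these facts also hold with $\sigma$ in place of $s$. We denote by $\lambda_1<\lambda_2\le\dots$ the eigenvalues of $A$, by $\varphi\in\Sph$ its positive ground state, and by $f_\lambda$ the projection of $f$ on $\ker(A-\lambda)$.

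The letter $\omega$ denotes an open Euclidean ball with $\overline\omega\subset\Omega$. Anantharaman and Macià \cite[Theorem~4]{AM} proved that, for every continuous real potential $Q$ on $\T^d$ and every $\tau>0$,
\begin{equation}\label{obs}
\|f\|_{L^2}^2\le C\int_0^\tau\|e^{-itA}f\|_{L^2(\omega)}^2\md t,\qquad f\in L^2 .
\end{equation}
The inequality on the cube follows by reflecting $f$ oddly and $Q$ evenly. In particular, no eigenfunction of $A$ vanishes identically on $\omega$.

We shall use the following non-resonance condition.
\begin{itemize}
\item[$\mathbf{(C_1)}$] $\lambda_1\ne0$, and $\lambda_j-\lambda_1\ne\lambda_l-\lambda_k$ for all $j,k\ge2$ and $l\ge1$.
\end{itemize}
A \emph{step function} is constant on each interval of a finite partition.

\begin{theorem}\label{approx}
Let $A$ satisfy $\mathbf{(C_1)}$, and let $f\in\Sph\cap X^\sigma$ and $\eta,\delta>0$. There are $T>0$ and a step function $w:[0,T]\to C_c^\infty(\omega,\R)$, with $\sup_t\|w(t)\|_{C^\kappa}<\eta$, such that $\|\psi(T,f,Q+w)-\varphi\|_s<\delta$.
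\end{theorem}

\begin{proof}
We follow the variational argument of Nersesyan \cite{N10}, also used in \cite{MN}. For $v\in C_c^\infty(\omega,\R)$,
$$\frac{\mathrm d}{\mathrm d\theta}\Big|_{\theta=0}\lag\psi(t,f,Q+\theta v),\varphi\rag=-i\int_0^te^{-i\lambda_1(t-t')}\lag ve^{-it'A}f,\varphi\rag\md t'.$$
By \eqref{obs}, this is nonzero for some $t$ and $v$. After applying a first control, we may therefore assume $\lag f,\varphi\rag\ne0$.

Set $c_{\lambda_1}=0$ and $c_\lambda=1+\gamma(\lambda-\lambda_1)^\sigma$ for the other eigenvalues. Consider the Hermitian form $\mathcal L(g,h)=\sum_\lambda c_\lambda\lag g_\lambda,h_\lambda\rag$, which is bounded on $X^\sigma$, and write $\mathcal L(g)=\mathcal L(g,g)\in[0,\infty]$ for $g\in X^s$. We fix $\gamma>0$ so small that $\mathcal L(f)<1$.

Let $\mathcal K$ be the closure in $X^s$ of the set of states reached from $f$ by step functions as in the statement. It is invariant under these controls. On $\Sph\cap X^s$, the function $\mathcal L$ is lower semicontinuous and has compact sublevel sets. Hence it attains its minimum over $\mathcal K$ at some $z\in X^\sigma$. Since $\mathcal L(z)<1$, we have $z_{\lambda_1}\ne0$.

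Put $z(t)=e^{-itA}z$. The function $\theta\mapsto\mathcal L(\psi(t,z,Q+\theta v))$ has a local minimum at $0$, where its derivative is $2\int_0^t\operatorname{Im}\mathcal L(vz(t'),z(t'))\md t'$. Thus, for all $t\ge0$,
$$0=2i\operatorname{Im}\mathcal L(vz(t),z(t))=\lim_{M\to\infty}\sum_{\lambda,\nu\le M}(c_\lambda-c_\nu)\lag vz_\nu,z_\lambda\rag e^{i(\lambda-\nu)t},$$
and the limit is uniform in $t$. By $\mathbf{(C_1)}$, a frequency $\lambda-\lambda_1>0$ comes only from the pair $(\lambda,\lambda_1)$. Averaging in time against $e^{-i(\lambda-\lambda_1)t}$ gives $\lag v\varphi,z_\lambda\rag=0$ for all $v$. So $z_\lambda$ vanishes on $\omega$, hence everywhere. Therefore $z$ is a multiple of $\varphi$. As $\lambda_1\neq0$, the free evolution adjusts the phase, and $\varphi\in\mathcal K$.
\end{proof}

Condition $\mathbf{(C_1)}$ can always be arranged by a small perturbation inside $\omega$. The use of analytic families for such purposes is classical; see for instance \cite{MS}.

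\begin{lemma}\label{nonres}
For any $Q$, $\omega$ and $\eta>0$, there is $w\in C_c^\infty(\omega,\R)$ with $\|w\|_{C^\kappa}<\eta$ such that $A+w$ satisfies $\mathbf{(C_1)}$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the Fréchet space of real smooth functions supported in a fixed closed ball of $\omega$, with centre $x_1$. The set of $w\in\mathcal F$ for which $A+w$ satisfies $\mathbf{(C_1)}$ for $j,k,l\le n$ is open. By Baire's theorem it suffices to prove that it is dense. Fix $w\in\mathcal F$ and let $M=\lambda_n(A+w)+1$.

\smallskip
\textit{First step: a narrow well.} Take $0\le\chi_0\in C_c^\infty(\R^d)$ such that $-\Delta-\chi_0$ has exactly one negative eigenvalue on $\R^d$. A suitable multiple of any nonnegative bump will do. For $d\le2$ take a small multiple. For $d\ge3$ take one just above the first binding threshold, which is simple by the Perron--Frobenius theorem for the Birman--Schwinger kernel.

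Let $\chi(x)=h^{-2}\chi_0((x-x_1)/h)$. A rescaled test function shows that $\lambda_1(A+w-\chi)\to-\infty$ as $h\to0$. Take smooth $\zeta_1,\zeta_2$ with $\zeta_1^2+\zeta_2^2=1$, $\zeta_1\in\mathcal F$ and $\zeta_1=1$ near $x_1$. For small $h$, the IMS localization formula gives
$$\lag(A+w-\chi)f,f\rag\ge\int_{\R^d}\big(|\nabla(\zeta_1f)|^2-\chi|\zeta_1f|^2\big)\md x-C\|f\|_{L^2}^2,$$
with $C$ independent of $h$. The integral is nonnegative for $f$ in a hyperplane, so $\lambda_2(A+w-\chi)\ge-C$. We fix $h$ so that $\chi\in\mathcal F$ and
\begin{equation}\label{well}
2\lambda_2(A+w-\chi)-\lambda_1(A+w-\chi)>M .
\end{equation}

\textit{Second step: analyticity.} The repeated eigenvalues of $A+w-\theta\chi$ can be listed as real-analytic functions $\Lambda_j(\theta)$ of $\theta\in\R$ \cite[Theorem~VII.3.9]{Ka}. They satisfy $-\|\chi\|_{L^\infty}\le\Lambda_j'\le0$. The lowest eigenvalue is always simple, so it is one of these functions, say $\Lambda_1$, and $\Lambda_1'<0$.

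For small $\theta>0$, the first $n$ eigenvalues come from the finitely many branches with $\Lambda_j(0)\le M$. For three such branches with $j,k\ne1$, the function $\Lambda_j+\Lambda_k-\Lambda_1-\Lambda_l$ is positive at $\theta=1$, by \eqref{well} and $\Lambda_l(1)\le M$. Its zeros are therefore isolated. Hence $w-\theta\chi$ has the required property for all small $\theta>0$.
\end{proof}

\section{Local exact controllability around generic trajectories}\label{s-loc}

Fix $Q\in C^\infty(\overline\Omega,\R)$, a ball $\omega$ and a time $\tau>0$. Condition $\mathbf{(C_1)}$ is not assumed. Let $E$ be the closure of $C_c^\infty((0,\tau)\times\omega,\R)$ in the Banach space
$$L^2((0,\tau),H^s)\cap C([0,\tau],C^\kappa(\overline\Omega)).$$

\begin{theorem}\label{local}
There is a dense open set $\mathcal G\subset X^s$, containing $\varphi$ and invariant under multiplication by nonzero scalars, with the following property. For any $z\in\mathcal G\cap\Sph$ and $\eta>0$ there is $\delta>0$ such that, if $f,g\in\Sph\cap X^s$ satisfy
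$$\|f-z\|_s<\delta,\qquad\|g-e^{-i\tau A}z\|_s<\delta,$$
then $\psi(\tau,f,Q+w)=g$ for some $w\in E$ with $\|w\|_E<\eta$.
\end{theorem}

The linearization around $z(t)=e^{-itA}z$ is governed by the real-linear operator
$$D_zw=\int_0^\tau e^{itA}\big(w(t)z(t)\big)\md t,$$
which is bounded from $L^2((0,\tau),H^s(\Omega,\R))$ to $X^s$.

Let $p=2(d+2)/d$. Bourgain and Demeter \cite[Theorem~2.4]{BD} proved that $\|e^{it\Delta}f\|_{L^p((0,\tau)\times\T^d)}\le C_\epsilon N^\epsilon\|f\|_{L^2}$ for every $\epsilon>0$, when $f$ has frequencies at most $N$. We sum over dyadic blocks and treat $Qe^{-itA}f$ as a source term in Duhamel's formula, after odd reflection in the case of the cube. This gives, for $a\in C_c^\infty((0,\tau)\times\omega,\C)$,
\begin{equation}\label{stri}
\|a\,e^{-itA}f\|_{L^p((0,\tau),W^{\alpha,p}(\T^d))}\le C\|f\|_s,\qquad 0<\alpha<s .
\end{equation}
The next lemma turns this gain of integrability into a $C^\kappa$ bound.

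\begin{lemma}\label{trunc}
Let $a$ be as above and $\epsilon>0$. There is $C$ such that, for every $g\in X^s$, some $w\in E$ satisfies
$$\|w\|_E\le C\|g\|_s,\qquad\|w-2\operatorname{Re}(a\,e^{-itA}g)\|_{L^2H^s}\le\epsilon\|g\|_s .$$
\end{lemma}

\begin{proof}
Assume $\|g\|_s=1$ and let $y=2\operatorname{Re}(ae^{-itA}g)$, viewed on $(0,\tau)\times\T^d$. Let $y=\sum_NP_Ny$, $N=1,2,4,\dots$, be a smooth Littlewood--Paley decomposition in $x$. Let $\widetilde P_N$ be slightly wider multipliers with $\widetilde P_NP_N=P_N$. All symbols are real and even.

Fix $\beta\in(\kappa,s)$. Since $p>2$, we can choose $\alpha<s$ such that
$$\nu:=\frac{\alpha p}2-\frac{\beta(p-2)}2-s>0 .$$
For $M\ge1$, put
$$v_N=(P_Ny)\,\mathbf 1_{\{|P_Ny|\le MN^{-\beta}\}},\qquad v=\sum_N\widetilde P_Nv_N .$$
Bernstein's inequality gives $\|v\|_{L^\infty C^\kappa}\le CM\sum_NN^{\kappa-\beta}\le CM$. By \eqref{stri},
$$\|P_Ny-v_N\|_{L^2_{t,x}}^2\le(MN^{-\beta})^{2-p}\|P_Ny\|_{L^p_{t,x}}^p\le CM^{2-p}N^{-2s-2\nu}.$$
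Since $y-v=\sum_N\widetilde P_N(P_Ny-v_N)$, we get $\|y-v\|_{L^2H^s}\le CM^{1-p/2}$.

Take a real $\zeta\in C_c^\infty((0,\tau)\times\omega)$ equal to $1$ on the support of $a$, so that $\zeta y=y$. Fix $M$, independently of $g$, so that $\|y-\zeta v\|_{L^2H^s}\le\epsilon/2$. Mollification in $(t,x)$ does not increase the $L^\infty C^\kappa$ norm and converges in $L^2H^s$. A sufficiently fine mollification of $\zeta v$ is the required $w$.
\end{proof}

\begin{lemma}\label{fred}
For every $z\in X^s\setminus\{0\}$, the space $D_zE$ has finite real codimension in $X^s$. In particular it is closed.
\end{lemma}

\begin{proof}
\textit{First step: complex controls.} The function $z(t,x)$ is continuous, and by \eqref{obs} it is not identically zero on $(0,\tau)\times\omega$. Take a nonzero $\chi\ge0$ in $C_c^\infty((0,\tau)\times\omega)$ on whose support $z(t,x)$ does not vanish. Set
$$G=\int_\R e^{itA}\chi(t)e^{-itA}\md t .$$
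By \eqref{obs}, applied on a smaller cylinder, $G$ is invertible on $L^2$. As in \cite{EZ}, its inverse preserves regularity. Indeed, $e^{ihA}Ge^{-ihA}=\int e^{itA}\chi(t-h)e^{-itA}\md t$ is a smooth function of $h$ in operator norm, hence so is $e^{ihA}G^{-1}e^{-ihA}$. It follows that $G^{-1}$ is bounded on every $D(A^n)$, and on $X^s$ by interpolation.

\smallskip
\textit{Second step: the conjugate term is compact.} For $b\in L^1((0,\tau),H^s)$, we claim that
$$L_b=\int_0^\tau e^{itA}b(t)e^{itA}\md t$$
is compact on $X^s$. Since $\|L_b\|\le C\|b\|_{L^1H^s}$, we may assume $b\in C^1_c((0,\tau),H^s)$. Choose $c$ with $A+c\ge1$. An integration by parts in each matrix element, in an eigenbasis of $A$, shows that
$$L_b=\int_0^\infty e^{-h(A+c)}\big(iL_{\partial_tb}+2cL_b\big)e^{-h(A+c)}\md h .$$
The integrand is compact and has norm $O(e^{-2h})$, which proves the claim.

\smallskip
\textit{Third step: real controls.} As $s>d/2$, the function $\chi/z(\cdot)$ belongs to $C([0,\tau],H^s)$. Mollifying it, we find $a\in C_c^\infty((0,\tau)\times\omega,\C)$ with $\sup_t\|a(t)z(t)-\chi(t)\|_{H^s}$ as small as we wish. For $f\in X^s$ and $g=G^{-1}f$,
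$$D_z\big(2\operatorname{Re}(ae^{-itA}g)\big)=f+\int_0^\tau e^{itA}(az-\chi)(t)\,e^{-itA}g\md t+L_{\bar az}\,\bar g .$$
We fix $a$ so that the integral has norm at most $\|f\|_s/6$. By compactness, there is a finite-dimensional space $F$, independent of $f$, such that the last term is within $\|f\|_s/6$ of $F$. By Lemma~\ref{trunc}, we then find $w\in E$ and $y\in F$ with
$$\|w\|_E+\|y\|_s\le C\|f\|_s,\qquad\|f-D_zw-y\|_s\le\tfrac12\|f\|_s .$$
Applying this repeatedly to the remainder and summing, we obtain $X^s=D_zE+F$.
\end{proof}

We define $\mathcal G$ as the set of $z\in X^s$ for which the operator
$$\Gamma_z:E\times\R\to X^s,\qquad\Gamma_z(w,c)=-iD_zw+cz,$$
is onto. This operator depends linearly and continuously on $z$. So $\mathcal G$ is open and invariant under multiplication by nonzero scalars.

\begin{lemma}\label{dense}
The set $\mathcal G$ contains $\varphi$ and is dense in $X^s$.
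\end{lemma}

\begin{proof}
\textit{First step: the ground state.} We use the uniqueness argument of Bardos, Lebeau and Rauch \cite{BLR}; for related results on real controls see \cite{Pu,BL2,WW}. For $g\in X^{-s}$, put $g(t)=e^{-it(A-\lambda_1)}g$. Then
$$\operatorname{Re}\lag-iD_\varphi w,g\rag=\int_0^\tau\operatorname{Im}\lag w(t)\varphi,g(t)\rag\md t .$$
Since $\varphi$ is smooth and positive on $\omega$, the annihilator of $-iD_\varphi E$ is
$$N_\tau=\{g\in X^{-s}\,;\ \operatorname{Im}g(t)=0\text{ in }\omega\text{ for all }t\in[0,\tau]\}.$$
By Lemma~\ref{fred}, this real space is finite-dimensional for every $\tau>0$.

Let $g\in N_\tau$ and $0<\tau'<\tau$. For small $h>0$, the quotient $(g(h)-g)/h$ lies in $N_{\tau'}$. Its coefficients in an eigenbasis converge to those of $-i(A-\lambda_1)g$. As $N_{\tau'}$ is finite-dimensional, $-i(A-\lambda_1)g\in N_{\tau'}$. Letting $\tau'\to\tau$, we see that $N_\tau$ is invariant under $-i(A-\lambda_1)$, hence under the group. Therefore, for every $v\in C_c^\infty(\omega,\R)$, the absolutely convergent series
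$$\lag v,g(t)\rag=\sum_\lambda e^{it(\lambda-\lambda_1)}\lag v,g_\lambda\rag$$
is real for all $t\in\R$. Its frequencies are nonnegative, so only the constant term can be nonzero. Thus $g_\lambda=0$ for $\lambda>\lambda_1$, and $N_\tau=\R\varphi$. The range of $\Gamma_\varphi$ is closed and also contains $\varphi$, so it is $X^s$.

\smallskip
\textit{Second step: density.} We use \cite[Theorem~IV.5.31]{Ka}: if $S,S'$ are bounded operators between Banach spaces and the range of $S$ has finite codimension, then the codimension of the range of $S+\theta S'$ is constant for small $\theta\ne0$. This applies to real spaces by complexification.

Let $z\notin\R\varphi$. The vector $z^\theta=(1-\theta)z+\theta\varphi$ is nonzero for all $\theta\in\R$. By Lemma~\ref{fred}, the range of $\Gamma_{z^\theta}$ has finite codimension $n(\theta)$. Thus $n$ is constant on a punctured neighbourhood of each point. This constant is a locally constant function of the point, so it is the same for all points. It is zero at $\theta=1$, since $\mathcal G$ is open and contains $\varphi$. Hence $z^\theta\in\mathcal G$ for all small $\theta\ne0$.
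\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
The map $(f,w,c)\mapsto\big(f,(1+c)\psi(\tau,f,Q+w)\big)$ is of class $C^1$ from $X^s\times E\times\R$ to $X^s\times X^s$. At $(z,0,0)$, the derivative of its second component with respect to $(w,c)$ is $e^{-i\tau A}\Gamma_z$. So its differential there is onto. By Graves' theorem \cite{Gr}, it sends every neighbourhood of $(z,0,0)$ onto a neighbourhood of $(z,e^{-i\tau A}z)$. For small $\delta$ we thus obtain $g=(1+c)\psi(\tau,f,Q+w)$ with $\|w\|_E<\eta$ and $|c|<1$. Since $f,g\in\Sph$, we have $c=0$.
\end{proof}

\section{From localized potentials to continuous controls}\label{s-rel}

We return to \eqref{gen}. Let $B_r$ be the open ball of $\R^m$ with centre $0$ and radius $r$. For $\rho\in C_c^\infty(\R^m,\R)$, define
$$K\rho=-\int_{\R^m}\mu(\cdot,u)\rho(u)\md u .$$
We make two assumptions on $\mu$.
\begin{itemize}
\item[$\mathbf{(C_2)}$] The map $u\mapsto\mu(\cdot,u)$ is continuous from $\R^m$ to $L^2(\Omega,\R)$, and $K\rho\in C^\infty(\overline\Omega)$ for every $\rho\in C_c^\infty(\R^m,\R)$.
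\item[$\mathbf{(C_3)}$] For every $r>0$ there are a ball $\omega$ and a constant $C$ such that each $w\in C_c^\infty(\omega,\R)$ equals $K\varrho$ for some $\varrho\in C_c^\infty(B_r,\R)$ with $\int\varrho=0$ and $\|\varrho\|_{L^\infty}\le C\|w\|_{C^\kappa}$.
\end{itemize}

An \emph{$r$-trajectory} is a solution of \eqref{gen} in $C([0,T],X^s)$ whose control is continuous, satisfies $|u|\le r$, and vanishes at both ends. Such trajectories can be concatenated. Let $\mathcal P_r$ be the set of nonnegative functions in $C_c^\infty(B_r)$ with integral one.

\begin{theorem}\label{relax}
Assume $\mathbf{(C_2)}$. Let $\rho:[0,T]\to\mathcal P_r$ be a step function and let $f\in X^s$. Then $\psi_\rho:=\psi(\cdot,f,V+K\rho)$ is a limit in $C([0,T],X^s)$ of $r$-trajectories starting from $f$.
\end{theorem}

\begin{proof}
Call $(\rho,v)$ an \emph{$h$-pair} if $\rho:[0,T]\to\mathcal P_r$ is a step function, $v:[0,T]\to B_r$ is continuous, $v(0)=v(T)=0$, and $\operatorname{supp}\rho(t)\subset v(t)+B_h$ for all $t$. We claim that for every $h$-pair $(\rho,v)$ and every $\epsilon>0$ there is an $(h/2)$-pair $(\rho',v')$ with
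\begin{equation}\label{refine}
\sup_t|v'-v|\le2h,\qquad\sup_t\|\psi_{\rho'}-\psi_\rho\|_s<\epsilon .
\end{equation}

\textit{First step: fast switching.} Let $I$ be an interval on which $\rho$ is constant. A partition of unity writes this value as a finite convex combination $\sum_j\theta_j\rho^j$ of elements of $\mathcal P_r$, whose supports lie in that of $\rho$ and have diameter less than $h/2$. Divide $I$ into $n$ equal parts. In each part, use the densities $\rho^j$ in turn, for fractions $\theta_j$ of the time. Doing so on every $I$ defines a step function $\rho^{(n)}$.

The potentials $K\rho^{(n)}$ take finitely many values, independent of $n$. By Duhamel's formula and Gronwall's lemma,
$$\sup_t\|\psi_{\rho^{(n)}}-\psi_\rho\|_s\le C\sup_t\Big\|\int_0^te^{-it'\Delta}\big[(K\rho^{(n)}-K\rho)\psi_\rho\big](t')\md t'\Big\|_s ,$$
with $C$ independent of $n$. The integrand is a finite sum of fixed continuous $X^s$-valued functions, multiplied by uniformly bounded scalar functions whose primitives tend uniformly to zero. So the right-hand side tends to zero. We fix $n$ for which it is less than $\epsilon/2$.

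\smallskip
\textit{Second step: removing the jumps.} Choose a step function $c$ with $c(t)\in\operatorname{supp}\rho^{(n)}(t)$. Then $|c-v|<h$ and $\operatorname{supp}\rho^{(n)}(t)\subset c(t)+B_{h/2}$. Modify $c$ by affine interpolation, on intervals of length $\delta$ at its jumps and at $0$ and $T$, to get a continuous $v'$ vanishing at both ends. By convexity and the continuity of $v$, the function $v'$ takes values in $B_r$ and $|v'-v|\le2h$ for small $\delta$.

The finitely many segments described during these intervals do not depend on $\delta$. Cut them into pieces of length less than $h/4$. To each piece attach an element of $\mathcal P_r$ supported within distance $h/4$ of its midpoint. While $v'(t)$ runs through a piece, let $\rho'(t)$ be this density. At all other times let $\rho'=\rho^{(n)}$. Then $(\rho',v')$ is an $(h/2)$-pair and $\|K\rho'-K\rho^{(n)}\|_{L^1H^s}=O(\delta)$. This gives \eqref{refine} for small $\delta$.

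\smallskip
\textit{Third step: passing to the limit.} Start from the $r$-pair $(\rho,0)$ and apply the claim repeatedly, with errors $2^{-n}\epsilon$, $n\ge1$. We obtain $(2^{-n}r)$-pairs $(\rho_n,v_n)$. The functions $v_n$ converge uniformly to a continuous $u$ with $|u|\le r$ and $u(0)=u(T)=0$. The functions $\psi_{\rho_n}$ converge in $C([0,T],X^s)$ to some $\psi$ within $\epsilon$ of $\psi_\rho$.

The support of $\rho_n(t)$ shrinks to $u(t)$ uniformly in $t$. By $\mathbf{(C_2)}$, $K\rho_n(t)\to-\mu(\cdot,u(t))$ in $L^2$, uniformly in $t$. Since $X^s\subset H^2\cap L^\infty$, we can pass to the limit in $L^2$ in the integrated equation:
$$\psi(t)=f-i\int_0^t\big(-\Delta+V-\mu(\cdot,u(t'))\big)\psi(t')\md t' .$$
The integrand is continuous in $L^2$, so $\psi$ is an $r$-trajectory.
\end{proof}

\begin{corollary}\label{real}
Assume $\mathbf{(C_2)}$ and $\mathbf{(C_3)}$. Let $\rho\in\mathcal P_r$ be positive on $\overline{B_{r/2}}$, let $Q=V+K\rho$, and let $\omega$ be the ball given by $\mathbf{(C_3)}$ for the radius $r/2$. There is $\eta>0$ with the following property. Let $w$ be either a step function with values in $C_c^\infty(\omega,\R)$ or an element of $E$, on any time interval, with $\sup_t\|w(t)\|_{C^\kappa}<\eta$. Then, for every $f\in X^s$, the function $\psi(\cdot,f,Q+w)$ is a uniform limit in $X^s$ of $r$-trajectories starting from $f$.
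\end{corollary}

\begin{proof}
Take $\eta=C^{-1}\min_{\overline{B_{r/2}}}\rho$, with $C$ from $\mathbf{(C_3)}$. If $w$ is a step function, each of its values is $K\varrho$ with $\rho+\varrho\in\mathcal P_r$, and Theorem~\ref{relax} applies. An element of $E$ satisfying the bound is a limit in $L^1H^s$ of such step functions.
\end{proof}

\section{Global exact controllability}\label{s-glob}

\begin{theorem}\label{general}
Let $V\in C^\infty(\overline\Omega,\R)$, and assume \eqref{param}, $\mathbf{(C_2)}$ and $\mathbf{(C_3)}$. For every $r>0$, any two states $\psi_0,\psi_f\in\Sph\cap X^\sigma$ are joined by an $r$-trajectory.
\end{theorem}

\begin{proof}
For $n\ge0$, let $r_n=2^{-n}r$ and choose $\rho_n\in\mathcal P_{r_n}$ positive on $\overline{B_{r_n/2}}$. Let $Q_n,\omega_n,\eta_n$ be given by Corollary~\ref{real}, and put $A_n=-\Delta+Q_n$. By Lemma~\ref{nonres} and $\mathbf{(C_3)}$, after a small modification of $\rho_0$ we may assume that $A_0$ satisfies $\mathbf{(C_1)}$. Let $\varphi$ and $\lambda_1$ be its ground state and first eigenvalue.

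\smallskip
\textit{First step: approaching the states near $\varphi$.} Apply Theorem~\ref{local} to $(Q_0,\omega_0)$ with $\tau=2\pi/|\lambda_1|$, $z=\varphi$ and $\eta=\eta_0$. Let $\delta_0$ be the resulting radius, and note that $e^{-i\tau A_0}\varphi=\varphi$. By Theorem~\ref{approx} and Corollary~\ref{real}, every $f\in\Sph\cap X^\sigma$ is joined by an $r$-trajectory to some point of
$$\mathcal O=\{g\in\Sph\cap X^s\,;\ \|g-\varphi\|_s<\delta_0\}.$$
By Theorem~\ref{local} and Corollary~\ref{real}, this trajectory can be continued so as to end arbitrarily close to any prescribed point of $\mathcal O$.

\smallskip
\textit{Second step: choosing a meeting point.} For $\vartheta\in(0,1)$ and $n\ge1$, set
$$\tau_n=\frac{2^{-n}\vartheta}{1+\|Q_n\|_{H^s}},\qquad t_1=0,\qquad t_{n+1}=t_n+\tau_n,\qquad T_*=\lim_nt_n\le\vartheta .$$
Let $W(t)=Q_n$ on $[t_n,t_{n+1})$, so that $\|W\|_{L^1((0,T_*),H^s)}\le\vartheta$. Let $U(t)$ be the isomorphism of $X^s$ which sends the value at $T_*$ of a solution with potential $W$ to its value at $t$. As $\vartheta\to0$, $U(0)\varphi\to\varphi$ in $X^s$. We fix $\vartheta$ such that $U(0)\varphi\in\mathcal O$.

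Let $\mathcal G_n$ be the set given by Theorem~\ref{local} for $(Q_n,\omega_n,\tau_n)$. The set
$$\mathcal R=\bigcap_{n\ge1}U(t_n)^{-1}\mathcal G_n$$
is residual in $X^s$ and invariant under nonzero scalars. The same holds for its image under complex conjugation. Since $\varphi$ is real, Baire's theorem gives $z_*\in\Sph\cap X^s$, close to $\varphi$, such that both $z=z_*$ and $z=\overline{z_*}$ satisfy
\begin{equation}\label{good}
z\in\mathcal R,\qquad U(0)z\in\mathcal O .
\end{equation}

\textit{Third step: reaching the meeting point exactly.} Let $z$ satisfy \eqref{good} and let $f\in\Sph\cap X^\sigma$. Put $z_n=U(t_n)z$. Then $z_n\in\mathcal G_n\cap\Sph$ and $z_{n+1}=e^{-i\tau_nA_n}z_n$. Let $\delta_n\le2^{-n}$ be a radius given by Theorem~\ref{local} at $z_n$ for $\eta=\min(\eta_n,2^{-n})$. All these radii are fixed before any control is chosen.

By the first step, an $r$-trajectory joins $f$ to a state $f_1$ with $\|f_1-z_1\|_s<\delta_1$. We take its final time as the new origin. Suppose that at time $t_n$ we have reached $f_n\in\Sph\cap X^s$ with $\|f_n-z_n\|_s<\delta_n$. Theorem~\ref{local} provides $w_n$ with
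$$\|w_n\|_E<\min(\eta_n,2^{-n}),\qquad\psi(\tau_n,f_n,Q_n+w_n)=z_{n+1}.$$
By Corollary~\ref{real}, there is an $r_n$-trajectory starting from $f_n$ at uniform distance less than $\delta_{n+1}$ from $\psi(\cdot,f_n,Q_n+w_n)$. We use it on $[t_n,t_{n+1}]$. Its end point $f_{n+1}$ satisfies $\|f_{n+1}-z_{n+1}\|_s<\delta_{n+1}$, so the induction continues.

This defines a continuous control $u$ and a solution $\psi$ on $[0,T_*)$. The potentials $Q_n$ and $Q_n+w_n$ are bounded in $L^1((0,\tau_n),H^s)$ uniformly in $n$, and they differ by at most $2^{-n}$ in that norm. The Lipschitz dependence recalled in Section~\ref{s-app} gives
$$\|\psi(t)-U(t)z\|_s\le C2^{-n},\qquad t\in[t_n,t_{n+1}],$$
with $C$ independent of $n$. Also $|u|\le2^{-n}r$ on this interval. Hence $u$ and $\psi$ extend continuously by $u(T_*)=0$ and $\psi(T_*)=z$. The right-hand side of \eqref{gen} is then continuous in $L^2$ up to $T_*$. We have joined $f$ to $z$ by an $r$-trajectory.

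\smallskip
\textit{Fourth step: time reversal.} By the third step, $\psi_0$ is joined to $z_*$, and $\overline{\psi_f}$ is joined to $\overline{z_*}$. If $\psi$ solves \eqref{gen} on $[0,T]$ with control $u$, then $\overline{\psi(T-t)}$ solves it with control $u(T-t)$. So $z_*$ is joined to $\psi_f$, and we concatenate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Decreasing $\sigma$, we may assume $\sigma<5/2$. Take $\kappa=2$, $s\in(2,\sigma)$ and $\mu(x,u)=Z|x-x_0-u|^{-1}$. Condition $\mathbf{(C_2)}$ holds because $|x|^{-1}\in L^2_{\rm loc}(\R^3)$ and $K\rho$ is a convolution with a test function.

For $\mathbf{(C_3)}$, let $\omega$ be a ball centred at $x_0$, of radius less than $r$, with $\overline\omega\subset\Omega$. Given $w\in C_c^\infty(\omega,\R)$, set
$$\varrho(u)=\frac{(\Delta w)(x_0+u)}{4\pi Z}.$$
Then $\int\varrho=0$ and $\|\varrho\|_{L^\infty}\le C\|w\|_{C^2}$. Moreover $K\varrho=w$, since $-1/(4\pi|x|)$ is the fundamental solution of $\Delta$. Theorem~\ref{general} applies.
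\end{proof}

\begin{proof}[Proof of Theorem~\ref{scalar}]
Let $(\phi_n)_{n\ge1}$ be the real trigonometric orthonormal basis of $L^2(\T^d)$, ordered by increasing frequency. Fix a nonzero $b\in C_c^\infty((0,1),\R)$. For $l\ge1$, set
$$b_l(u)=b(y)\cos(2\pi ly),\qquad y=l(l+1)u-l .$$
These functions are supported in the disjoint intervals $(\frac1{l+1},\frac1l)$. They satisfy $\|b_l\|_{C^j}\le C_jl^{3j}$ and $\|b_l\|_{L^2}^2\ge cl^{-2}$. Write each $l$ uniquely as $l=2^q(2n(l)-1)$, and define
$$R(x,u)=\sum_{l\ge1}l^{-3k-2}\,\phi_{n(l)}(x)\,b_l(u).$$
Since $\|\phi_{n(l)}\|_{C^j}\le C_jl^j$, the series converges in $C^k$. For $\rho\in C_c^\infty(\R)$, integration by parts in $y$ shows that $\int b_l\rho\md u$ decays faster than any power of $l$. This gives $\mathbf{(C_2)}$.

We check $\mathbf{(C_3)}$ with $\kappa=d(3k+4)$ and any ball $\omega$. Given $r>0$, choose $q\ge0$ with $2^{-q}<r$ and put $l_n=2^q(2n-1)$. For $w\in C_c^\infty(\omega,\R)$, set
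$$\varrho_1=-\frac1\varepsilon\sum_{n\ge1}l_n^{3k+2}\,\lag w,\phi_n\rag\,\frac{b_{l_n}}{\|b_{l_n}\|_{L^2}^2}.$$
This series converges in $C^\infty$, its sum is supported in $[0,2^{-q}]$, and $-\varepsilon\int R(\cdot,u)\varrho_1(u)\md u=w$. The terms have disjoint supports and $|\lag w,\phi_n\rag|\le Cn^{-\kappa/d}\|w\|_{C^\kappa}$. Hence $\|\varrho_1\|_{L^\infty}\le C\|w\|_{C^\kappa}$.

Finally, fix $g_0,\dots,g_J\in C_c^\infty((-r,0),\R)$ with $\int u^jg_{j'}\md u=\delta_{jj'}$ for $0\le j,j'\le J$, and let
$$\varrho=\varrho_1-\sum_{j=0}^J\Big(\int u^j\varrho_1\md u\Big)g_j .$$
The moments of $\varrho$ of order $0,\dots,J$ vanish, and $R=0$ on the supports of the $g_j$. So $K\varrho=w$, and $\mathbf{(C_3)}$ holds. We conclude by Theorem~\ref{general} with any $s\in(\kappa,\sigma)$.
\end{proof}

We end by showing that the paths in Theorem~\ref{main} cannot in general be rectifiable. The proof compares metric entropies, as in \cite{Sh,NN}.

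\begin{proposition}\label{neg}
Let $2<\sigma<12/5$ and $\psi_0\in\Sph\cap X^\sigma$. The states of $\Sph\cap X^\sigma$ reached from $\psi_0$, in any time, by solutions of \eqref{coul} with continuous controls of finite length form a meagre subset of $\Sph\cap X^\sigma$.
\end{proposition}

\begin{proof}
Let $\mathcal A_n$ be the set of end points $\psi(T)$ for which $T$, $\sup|u|$, the length of $u$ and $\sup_t\|\psi(t)\|_{H^2}$ are at most $n$. It suffices to show that $\mathcal A_n\cap X^\sigma$ is nowhere dense in $\Sph\cap X^\sigma$. Constants may depend on $n$.

Consider two such solutions, with controls $u,u'$ extended by constants to $[0,n]$. Let $y$ be their difference on the common time interval. The two Coulomb potentials differ by at most
$$|Z|\,|u-u'|\,|x-x_0-u|^{-1}|x-x_0-u'|^{-1},$$
whose $L^{q/(q-1)}$ norm is at most $C|u-u'|$ when $q>3$. For $q$ slightly larger than $3$, the Hölder and Gagliardo--Nirenberg inequalities give
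$$\frac{\mathrm d}{\mathrm dt}\|y\|_{L^2}^2\le C|u-u'|\,\|y\|_{L^q}\le C|u-u'|\,\|y\|_{L^2}^\theta,\qquad\theta=\frac14+\frac3{2q}.$$
Thus $\sup_t\|y\|_{L^2}^{2-\theta}\le C\|u-u'\|_{L^1}$, where $2-\theta\to5/4$ as $q\to3$. Moreover $\|\partial_t\psi\|_{L^2}\le C$, which controls the dependence on $T$.

Discretizing time and values with a mesh of order $h$ splits our paths into at most $\exp(Ch^{-1}|\log h|)$ classes of $L^1$ diameter at most $h$. Consequently, for every $\beta>5/4$, the $L^2$ closure of $\mathcal A_n$ is covered by $\exp(C\epsilon^{-\beta})$ balls of $L^2$ of radius $\epsilon$.

On the other hand, a nonempty open subset of $\Sph\cap X^\sigma$ contains a finite combination $f$ of eigenfunctions of $\Delta$. For some $c>0$ and all large $N$, it also contains the states
$$(1-c^2N^{-2\sigma})^{1/2}f+cN^{-\sigma}g,$$
where $g\in\Sph$ is any function with frequencies in $[N,2N]$. These $g$ form a sphere of dimension of order $N^3$. So at least $\exp(c'\epsilon^{-3/\sigma})$ balls of radius $\epsilon$ are needed to cover the open set, for small $\epsilon$. Since $3/\sigma>5/4$, this set is not contained in the closure of $\mathcal A_n$.
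\end{proof}

\end{document}
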